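\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,times}
\usepackage[round]{natbib}

\newcommand{\Ascr}{\mathscr{A}}
\newcommand{\Sscr}{\mathscr{S}}
\newcommand{\Wscr}{\mathscr{W}}
\newcommand{\Yscr}{\mathscr{Y}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

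\title{A Coding Theorem for Cheap Control in Factored Embodied Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a controller has to be in order to approximate all behaviors of a given noisy body, in total variation and uniformly over world states. We consider finite reactive sensorimotor loops with conditionally independent sensors and conditionally independent joints. The answer is governed by one number $C$, the maximum of the sensor information plus the mean empowerment. If each joint depends on a bounded number of motors, a conditional restricted Boltzmann machine with $\exp(C+\tilde O(\sqrt C+1))$ hidden units and polynomially many auxiliary outputs approximates every behavior. Conversely, if in every world state the choice of action has an effect bounded away from zero, then every Boltzmann machine that achieves a small enough error has at least $\exp(C-\tilde O(\sqrt C+1))$ parameters, whatever its wiring and weights. Here $\tilde O$ hides only logarithms of the accuracy and of the number and resolution of the sensors, motors, and joints. For many independent copies of any finite loop with more than one behavior, this gives the exact exponential growth rate of the minimal controller.
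\end{abstract}

\section{Introduction}

A learning agent needs a controller that is rich enough for the behaviors open to it, and it pays for every parameter beyond that. According to the principle of \emph{cheap design} \citep{PB06}, the body and the environment decide how rich is rich enough. \citet{MGA14} turned this principle into a mathematical problem: given the sensors and the world dynamics, find the smallest policy model that generates all possible behaviors. They proved that a conditional restricted Boltzmann machine (CRBM) with $|\Scal|+d-1$ hidden units suffices, where $\Scal$ is the set of sensor states that occur and $d$ is the dimension of the set of behaviors. Without embodiment, the necessary number of hidden units is exponential in the total number of input and output units \citep{MAG15,MR17}.

The bound $|\Scal|+d-1$ comes without a matching converse. It is also blind to noise, because it consists of a support size and a rank. A body whose sensors and motors err one time in ten can have the same $|\Scal|$ and $d$ as a perfect one. Yet one expects that most details of its controller leave no noticeable trace in its behavior.

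The aim of this article is to find the quantity that does determine the size of the controller, once a small error is tolerated. We show that it is the \emph{sensorimotor capacity}
\begin{equation}\label{eq:C}
C=\max_{p}\Big\{I_p(W;S)+\sum_w p(w)\,\Ecal(w)\Big\}.
\end{equation}
Here $p$ ranges over the distributions of the world state, and $I_p(W;S)$ is the mutual information between the world and the sensors. The number $\Ecal(w)$ is the capacity of the channel from the action to the next world state. This is the one-step \emph{empowerment} of \citet{KPN05}, with the world state as channel output \citep[see also][]{SGP13}.

Our results concern finite \emph{factored} bodies. In these, each sensor and each joint has its own independent noise, while the dependence on the world state is arbitrary. The lower bounds assume that in every relevant world state two actions have noticeably different outcomes, and that the tolerated error is small compared with this difference. Up to a remainder $\tilde O(\sqrt C+1)$ in the exponent, we prove the following.
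\begin{itemize}
\item Specifying an approximating controller takes at least $e^C$ bits, and at most $e^C$ times the logarithm of the number of world states (Theorem~\ref{thm:bits}).
\item A Boltzmann machine of any topology, with arbitrary real weights, needs $e^C$ parameters (Theorem~\ref{thm:lower}).
\item If each joint depends on a bounded number of motors, a CRBM with $e^C$ hidden units and polynomially many auxiliary output units suffices (Theorem~\ref{thm:upper}).
\end{itemize}
These bounds hold for each such body individually. We always have $e^C\le|\Scal|+d$, with equality for noiseless, fully observed bodies. Thus the count of \citet{MGA14} is the noiseless case of~\eqref{eq:C}. With noise, $e^C$ can be exponentially smaller.

Information theory has often been applied to control. It gives limits on entropy reduction and on reward \citep{TL04,MMP22}, it measures the information that flows through a controller \citep{FT16}, and it has been proposed as a guide for matching controllers to bodies \citep{PNK24}. We are not aware of an earlier theorem that identifies the size of a universal controller with an information quantity of the body. The closest mathematical results are those on identification codes \citep{AD89} and channel resolvability \citep{HV93}. They give the doubly exponential count of Theorem~\ref{thm:bits} in the case of a single world state and a memoryless motor channel.

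Two difficulties are specific to the sensorimotor loop. First, the controller does not choose its input. It has to answer every sensor reading, so a codebook of readings does not yet define a policy. We construct the policy by a multiplicative update whose step sizes are adapted to the body. Second, a body may have far more sensors than bits of capacity. The strong converses known to us have a remainder of the order of the square root of the block length \citep[e.g.,][]{LHV18}, which can then exceed $C$ itself. We prove an inequality in which the block length enters only through its logarithm (Lemma~\ref{lem:stability}).

The exposition proceeds from the model to the networks. Section~\ref{sec:loop} defines factored bodies. Section~\ref{sec:cost} relates their behaviors to the sensorimotor capacity. Section~\ref{sec:crbm} treats Boltzmann machines, and Section~\ref{sec:limbs} evaluates the result for bodies with many limbs. Section~\ref{sec:conclusions} discusses what remains open. The longer proofs are collected in the Appendix.

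\section{The Factored Structure of the Sensorimotor Loop}\label{sec:loop}

We use the reactive sensorimotor loop of \citet{MGA14}, with finite sets $\Wscr$, $\Sscr$, $\Ascr$ of world, sensor, and actuator states. The body consists of a sensor kernel $\beta(w;s)$ and a world kernel $\alpha(w,a;w')$. A policy is a kernel $\pi\in\Delta^\Sscr_\Ascr$, and its behavior is
\[
\psi(\pi)(w;w')=\sum_{s,a}\beta(w;s)\,\pi(s;a)\,\alpha(w,a;w').
\]
We fix a non-empty set $\Wcal\subseteq\Wscr$ of relevant world states. Let $\Scal$ be the set of sensor states that can occur from $\Wcal$, and let $d$ be the dimension of the set of behaviors restricted to $\Wcal$.

The body has $k\ge1$ sensors, $n\ge1$ motors, and $r\ge1$ joints. Each takes values in $\Qcal=\{0,1\}^b$, a set of size $q=2^b\ge2$. Thus $\Sscr=\Qcal^k$ and $\Ascr=\Qcal^n$. A world state is a pair $(y,u)$, where $y\in\Yscr=\Qcal^r$ is the state of the joints and $u$ is the rest of the world.

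\begin{definition}
The body is \emph{factored} if
\[
\beta(w;s)=\prod_{i=1}^k\beta_i(w;s_i),\qquad
\alpha(w,a;y,u)=\Big(\prod_{j=1}^r\alpha_j(w,a;y_j)\Big)\,\alpha^R(w,y;u).
\]
It is \emph{$c$-local}, for an integer $1\le c\le n$, if for each $w$ and $j$ the distribution $\alpha_j(w,a;\cdot)$ depends on at most $c$ of the motors. It is \emph{$\gamma$-responsive} if for each $w\in\Wcal$ there are actions $a,a'$ with $\TV(\alpha(w,a;\cdot),\alpha(w,a';\cdot))\ge\gamma$, where $\TV$ is the total variation distance.
\end{definition}

The joints are simply those variables through which the motors act on the world. Every sensor and every joint may depend on the entire world state, and the motors that drive a joint may change with $w$.

We compare two policies by
\[
\rho(\pi,\pi')=\max_{w\in\Wcal}\TV\big(\psi(\pi)(w;\cdot),\,\psi(\pi')(w;\cdot)\big).
\]
If $\Wcal$ is closed under the dynamics, a step-by-step coupling shows that the laws of $T$-step trajectories from a common initial state in $\Wcal$ differ by at most $T\rho(\pi,\pi')$.

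Given $w$, the joint state $y$ is a function of $w'$, and $w'$ is generated from $y$ without reference to $a$. Hence total variation distances and capacities are the same for $w'$ and for $y$. From now on we write $\alpha(w,a;y)=\prod_j\alpha_j(w,a;y_j)$ and work with $y$.

\begin{definition}
A policy model $\Mcal\subseteq\Delta^\Sscr_\Ascr$ is \emph{$\eps$-universal} for the body if for every policy $\pi$ there is $\pi'\in\overline{\Mcal}$ with $\rho(\pi,\pi')\le\eps$.
\end{definition}

For $\eps=0$ this is embodied universal approximation in the sense of \citet{MGA14}. We study the version of their design problem with positive tolerance.

\begin{problem}
Given a factored body and $\eps>0$, how small can an $\eps$-universal policy model be?
\end{problem}

\section{The Cost of Representing Embodied Behaviors}\label{sec:cost}

\subsection{Sensorimotor Capacity}

Logarithms are natural. Let $\Ecal(w)$ be the Shannon capacity of the channel $a\mapsto\alpha(w,a;\cdot)$, and define $C$ by~\eqref{eq:C}, with $p$ ranging over the distributions on $\Wcal$. This definition makes sense for every finite loop. It is related to the dimension $d$ as follows.

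\begin{proposition}\label{prop:dimension}
Every finite sensorimotor loop satisfies $e^C\le\rank(\beta)+d\le|\Scal|+d$, where $\beta$ is restricted to $\Wcal$. Equality holds throughout if $\alpha$ and $\beta$ are deterministic and $\beta$ is injective on $\Wcal$.
\end{proposition}

To describe the remainder terms, put
\[
N=q(k+n+r),\qquad \Lambda_\eps=\log N\cdot\log(N/\eps),\qquad \Gamma_\eps=\sqrt{C\Lambda_\eps}+\Lambda_\eps\qquad(0<\eps\le1).
\]
Note that $N\ge6$ and $\Ecal(w)\le C\le N$ for $w\in\Wcal$. Constants in $O(\cdot)$ are absolute unless stated otherwise. Let $B_\eps$ be the logarithm of the smallest cardinality of an $\eps$-universal model. This is the amount of adjustable information that a controller needs, whatever its architecture.

\begin{theorem}\label{thm:bits}
For every factored body and $0<\eps<1$,
\[
B_\eps\le e^{C+O(\Gamma_\eps)}\log(2|\Wcal|).
\]
If the body is also $\gamma$-responsive and $\eps\le\gamma/16$, then $B_\eps\ge e^{C-O(\Gamma_\eps/\gamma)}$.
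\end{theorem}

Some responsiveness is needed for the lower bound. If the actions have no effect, there is only one behavior, however good the sensors are.

\subsection{Covering and Packing for Product Channels}

Sensors and motors can be treated together. A \emph{product channel} is a finite family of distributions $P_x=\prod_{i=1}^\ell P_{x,i}$ on $\Qcal^\ell$. We equip it with a \emph{bonus} $\omega(x)\ge0$. For any joint distribution $Q$ of an input $X$ and an output $S$, put
\[
\Rcal(Q)=I_Q(X;S)+\E_Q\,\omega(X),\qquad \Dcal(Q)=\sum_xQ(x)\KL\big(Q(\cdot|x)\,\|\,P_x\big).
\]
The capacity of $(P,\omega)$ is $C_0=\max\{\Rcal(Q):\Dcal(Q)=0\}$. The next lemma limits what can be gained by deviating from the channel. The distribution $Q$ need not have any product structure.

\begin{lemma}\label{lem:stability}
If all entries of all $P_{x,i}$ are at least $e^{-L}$, then every $Q$ satisfies
\[
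\sqrt{\Rcal(Q)}\le\sqrt{C_0}+\sqrt{12(L+1)\,\Dcal(Q)}.
\]
\end{lemma}

In the next two lemmas, $(P,\omega)$ is one of the following. It is either the sensor channel $w\mapsto\beta(w;\cdot)$ on $\Wcal$, with $\omega=\Ecal$ and $C_0=C$, or a motor channel $a\mapsto\alpha(w,a;\cdot)$, with $\omega=0$ and $C_0=\Ecal(w)$. No positivity is assumed. Let $\tilde P_x$ be the product distribution with factors $(1-\frac1{2\ell})P_{x,i}+\frac1{2\ell q}$.

\begin{lemma}[Covering]\label{lem:cover}
For $0<\eta<1/2$ there are inputs $x_1,\dots,x_T$ such that $F=2\sum_te^{\omega(x_t)}\tilde P_{x_t}$ satisfies
\[
P_x\big(e^{\omega(x)}P_x>F\big)\le\eta\quad\text{for all }x,\qquad
\sum_sF(s)\le e^{C_0+O(\Gamma_\eta)},\qquad F\ge2e^{-N^2/2}.
\]
\end{lemma}

\begin{lemma}[Packing]\label{lem:pack}
For $0<\eta<1/2$ there are inputs $x_1,\dots,x_T$ and pairwise disjoint sets $U_1,\dots,U_T$ of outputs with
\[
P_{x_t}(U_t)\ge1-\eta\quad\text{for all }t,\qquad \sum_te^{\omega(x_t)}\ge e^{C_0-O(\Gamma_1/\eta)}.
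\]
\end{lemma}

\subsection{Many Distinguishable Behaviors}

In each world state that the sensors can recognize, the policy can distribute its probability freely over the actions that the world can tell apart. This explains the sum in~\eqref{eq:C}.

\begin{proposition}\label{prop:many}
Let the body be factored and $\gamma$-responsive, and let $\eps\le\gamma/16$. The closure of every $\eps$-universal model contains $K\ge2$ policies at pairwise distance $\rho\ge\gamma/16$, where $\log K\ge e^{C-O(\Gamma_1/\gamma)}$.
\end{proposition}

\begin{proof}
Put $\eta=\gamma/64$. Lemma~\ref{lem:pack} for the sensor channel gives states $w_t$ and disjoint sets $U_t\subseteq\Sscr$. Apply it again to the motor channel at each $w_t$. If this yields $T_t\ge2$ actions, form $M_t=\lfloor T_t/2\rfloor$ disjoint pairs of them. Otherwise let $M_t=1$ and take the pair provided by responsiveness. In both cases $M_t\ge T_t/3$, so
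\[
M:=\sum_tM_t\ge\sum_te^{\Ecal(w_t)-O(\Gamma_1/\gamma)}\ge e^{C-O(\Gamma_1/\gamma)}.
\]
A string $\sigma\in\{0,1\}^M$ selects one action from each pair. On $U_t$, let $\pi_\sigma$ choose uniformly among the $M_t$ selected actions that belong to $w_t$. Define it arbitrarily elsewhere.

Suppose that $\sigma$ and $\sigma'$ differ in more than $M/4$ positions. Then for some $t$ they differ in more than $M_t/4$ of the pairs belonging to $w_t$. Compare the outcomes of the two uniform choices at $w_t$. If the pair came from responsiveness, their distance is at least $\gamma$. Otherwise, consider the union of the output sets that Lemma~\ref{lem:pack} assigns to the actions selected by $\sigma$. It has probability at least $1-\eta$ under $\sigma$ and at most $3/4+\eta$ under $\sigma'$. In both cases the distance is at least $\gamma/4-2\eta$. Since $\beta(w_t;U_t)\ge1-\eta$, we obtain
\[
\rho(\pi_\sigma,\pi_{\sigma'})\ge\gamma/4-4\eta=3\gamma/16.
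\]
By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all strings. A greedy choice therefore gives $K\ge e^{M/8}>1$ strings at pairwise distance more than $M/4$. The $\eps$-approximations of their policies are at pairwise distance at least $\gamma/16$.
\end{proof}

\subsection{Few Templates}\label{sec:templates}

For the upper bounds we build policies from products of a sensor template and a motor template. The templates depend only on the body and on $\eps$. Put $\eta=\eps/20$ and $\delta=\eta/(2N)$.

\paragraph{Rounding.} Let $P$ be a product distribution with at most $N/q$ factors. In each factor, replace the entries below $\delta$ by zero, and round the others down to a power of $1-\delta$. The exponents are at most $\delta^{-2}$. Denote the resulting product by $\hat P$. Each factor loses mass at most $2q\delta$, so $\hat P\le P$ and $\hat P$ has mass at least $1-\eta$.

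\paragraph{Sensor templates.} Take $F$ from Lemma~\ref{lem:cover} for the sensor channel, and let $Z=\sum_sF(s)$. Round each of the product distributions in $F$. None of their factors has an entry below $\delta$, so the result is at least $(1-\eta)F$. Multiply it by a constant slightly below one, so that no value lies midway between consecutive powers of two. This gives a function $\hat F$ with $F/2\le\hat F\le F$.

Let $V$ be the power of two in $[N^2,2N^2)$. Let $v(s)$ be the unique $v\in\{-V,\dots,V-1\}$ that minimizes $|\hat F(s)-2^v|$, and put $\bar F(s)=2^{v(s)+2}$. Since $\hat F\ge2^{-V}$, we have $\min\{F,e^N\}\le\bar F\le8F$. Define
\[
\varphi_w(s)=\min\big\{1,\;e^{\Ecal(w)}\hat\beta(w;s)/\bar F(s)\big\}.
\]
The function $\beta^\circ_w=e^{-\Ecal(w)}\bar F\varphi_w$ equals $\hat\beta(w;\cdot)$ wherever $e^{\Ecal(w)}\beta(w;\cdot)\le F$. Hence
\begin{equation}\label{eq:sensor}
0\le\beta^\circ_w\le\beta(w;\cdot),\qquad\sum_s\beta^\circ_w(s)\ge1-2\eta.
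\end{equation}

\paragraph{Motor templates.} Let $G_w$ be the function given by Lemma~\ref{lem:cover} for the motor channel at $w$. Its total mass $Z_w$ satisfies $2\le Z_w\le e^{\Ecal(w)+O(\Gamma_\eps)}$. Define
\[
\chi_{w,y}(a)=\min\big\{1,\;\hat\alpha(w,a;y)/G_w(y)\big\},\qquad
L_w=\lceil3NZ_w/\eta^2\rceil,\qquad\theta_w=\eta Z_w/L_w.
\]

\begin{proposition}\label{prop:few}
For every factored body and every policy $\pi$ there are $J\le e^{C+O(\Gamma_\eps)}$ pairs $(w^j,y^j)\in\Wcal\times\Yscr$ such that the policy
\begin{equation}\label{eq:policy}
\pi'(s;a)\propto\exp\Big(\sum_{j=1}^J\theta_{w^j}\,\varphi_{w^j}(s)\,\chi_{w^j,y^j}(a)\Big)
\end{equation}
satisfies $\rho(\pi,\pi')\le\eps/2$.
\end{proposition}

The policies~\eqref{eq:policy} are sparse, approximate counterparts of the maximum entropy policies in Example~1 of \citet{MGA14}.

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
The lower bound is Proposition~\ref{prop:many}. For the upper bound, there are at most $(|\Wcal|q^r+1)^J$ policies of the form~\eqref{eq:policy} with at most $J$ terms. The logarithm of this number is at most $J(\log(2|\Wcal|)+N)$.
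\end{proof}

\section{The Case of Conditional Boltzmann Machines}\label{sec:crbm}

\subsection{Definitions}

A conditional Boltzmann machine is a graph of binary units. Some units carry the bits of $s$ and are clamped, some carry the bits of $a$, and the states $h$ of the others are summed out. Its policies are
\[
\pi_\theta(s;a)=\sum_hp_\theta(a,h|s),\qquad p_\theta(a,h|s)\propto\exp\langle\theta,\tau(s,a,h)\rangle,\qquad\theta\in\mathbb R^D.
\]
The vector $\tau\in\{0,1\}^D$ lists the states of the unclamped units and the products of states along the edges.

A CRBM is the case of a complete bipartite graph between $m$ hidden units and the visible units. We allow \emph{idle outputs}, which are output units $z$ that drive no motor. They can also be regarded as a small second hidden layer. With $x=(s,a,z)$, the conditional distribution of $(a,z)$ given $s$ is proportional to $e^{H(x)}$, where
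\begin{equation}\label{eq:softplus}
H(x)=l_0(x)+\sum_{j=1}^m\zeta(l_j(x)),\qquad\zeta(t)=\log(1+e^t),
\end{equation}
and $l_0,\dots,l_m$ are arbitrary affine functions.

\subsection{The Necessary Number of Parameters}

Theorem~\ref{thm:bits} does not directly bound the number of weights, because a real number can hold arbitrarily many bits. The next lemma shows that a Boltzmann machine cannot make use of them.

\begin{lemma}\label{lem:bm}
Suppose that the closure of a conditional Boltzmann machine with $D$ parameters contains $K\ge2$ policies, any two of which satisfy $\max_s\TV(\pi(s;\cdot),\pi'(s;\cdot))\ge\kappa>0$. Then $\log K=O\big(D(N+\log(1/\kappa))\big)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let the body be factored and $\gamma$-responsive, and let $0<\eps\le\gamma/16$. Every $\eps$-universal conditional Boltzmann machine has at least $e^{C-O(\Gamma_\eps/\gamma)}$ parameters.
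\end{theorem}

\begin{proof}
We have $\rho(\pi,\pi')\le\max_s\TV(\pi(s;\cdot),\pi'(s;\cdot))$. Combine Proposition~\ref{prop:many} with Lemma~\ref{lem:bm} for $\kappa=\gamma/16$.
\end{proof}

\subsection{A Sufficient Number of Hidden Units}

Call a function of binary variables \emph{$R$-simple} if it has the form $f(l(x))$, where $f$ is arbitrary and $l$ is affine with values in $\{0,\dots,R\}$. A function of $j$ such affine forms is $(R+1)^j$-simple, because the forms can be combined as digits in base $R+1$.

\begin{lemma}\label{lem:simple}
A sum of $J$ functions that are $R$-simple on $\{0,1\}^v$ can be approximated uniformly, to any accuracy, by functions~\eqref{eq:softplus} with $m=JR+v^2$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let the body be factored and $c$-local, and let $0<\eps<1$. A CRBM with $3N^c$ idle outputs and at most $e^{C+O(c\Gamma_\eps)}$ hidden units is $\eps$-universal.
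\end{theorem}

\begin{proof}
It suffices to approximate each policy~\eqref{eq:policy} arbitrarily well. We use three groups of idle outputs:
\begin{itemize}
\item a unit $z_{i,o}$ for each sensor $i$ and each value $o\in\Qcal$;
\item a unit $z_{I,o}$ for each set $I$ of $c$ motors and each $o\in\Qcal^I$;
\item $\log_2(2V)$ units that encode an integer $v\in\{-V,\dots,V-1\}$ in binary.
\end{itemize}
These are at most $N^c+\log_2(4N^2)\le3N^c$ units. The remaining ones get zero weights and are ignored. Below, simple means $R$-simple with $R=(N/\eps)^{O(c)}$.

Let $-H_1$ count the violations of the conditions $z_{i,o}=\mathbf 1[s_i=o]$ and $z_{I,o}=\mathbf 1[a_I=o]$. Each condition involves one idle unit and the Hamming distance of a block of bits from $o$. Hence $H_1$ is a sum of at most $N^c$ simple functions.

A rounded product is determined by the number of its zero factors and by the sum of the exponents of the other factors. Consider $\hat\beta(w;s)$ or one of the products in $\hat F(s)$. Where $H_1=0$, both numbers are linear forms in the $z_{i,o}$. By locality, the same holds for $\hat\alpha(w,a;y)$ and the $z_{I,o}$, when $w$ and $y$ are fixed. All coefficients are non-negative integers of size at most $N\delta^{-2}$. We use these forms to extend the rounded products to all $x$.

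Now let
\[
H_2=2^{v+1}\hat F-4^v=\hat F^2-(\hat F-2^v)^2.
\]
Since $\hat F$ has at most $Z$ terms, $H_2$ is a sum of at most $Z+1$ simple functions. Let $H_3$ be the exponent in~\eqref{eq:policy}, with $2^{v+2}$ in place of $\bar F(s)$. Each of its $J$ terms depends on five affine forms and is therefore simple.

Consider $H=\lambda^2H_1+\lambda H_2+H_3$, and fix $s$. As $\lambda\to\infty$, the distribution of $(a,z)$ concentrates on the states with $H_1=0$ and $v=v(s)$. There is exactly one such state for each $a$, and $H_2$ has the same value at all of them. Thus the distribution of $a$ converges to $\pi'(s;\cdot)$. For each $\lambda$, Lemma~\ref{lem:simple} approximates $H$ with at most
\[
(N^c+Z+1+J)R+(4N^c)^2\le e^{C+O(c\Gamma_\eps)}
\]
hidden units.
\end{proof}

Let $m_\eps$ be the least number of hidden units of an $\eps$-universal CRBM with $3N^c$ idle outputs. Such a machine has at most $(m_\eps+1)(4N^c+1)$ parameters. The two theorems therefore match.

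\begin{corollary}\label{cor:main}
For every factored, $c$-local, $\gamma$-responsive body and $0<\eps\le\gamma/16$,
\[
\log(1+m_\eps)=C+O\big((c+\gamma^{-1})\Gamma_\eps\big).
\]
In particular, $\log m_\eps=(1+o(1))\,C$ if $c$ and $\gamma$ are fixed and $C/\Lambda_\eps\to\infty$.
\end{corollary}

The number of world states does not appear here, and $\eps$ enters only through its logarithm. The leading term is thus the same for constant errors and for errors as small as $\exp(-o(C/\log N))$. If $\Wcal$ is closed under the dynamics, the latter guarantee accurate trajectories over correspondingly long horizons.

\begin{example}
Theorem~\ref{thm:upper} fails without the independence of the sensors. Let $\Wcal=\Wscr=\Ascr=\{0,1\}$ and $w'=a$. Let $\beta(w;\cdot)$ be uniform on $f^{-1}(w)$, for a non-constant $f\colon\{0,1\}^k\to\{0,1\}$. Then $C=\log4$. A policy within distance $1/16$ of the policy $a=f(s)$ agrees with $f$ on a uniform input with probability at least $15/16$. There are $e^{\Omega(2^k)}$ functions that pairwise differ on more than a quarter of the inputs. By Lemma~\ref{lem:bm} with $\kappa=1/8$, a machine that serves all these bodies has $\Omega(2^k/k)$ parameters.
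\end{example}

\section{Bodies with Many Limbs}\label{sec:limbs}

Take any finite sensorimotor loop as a limb, with all its states relevant. Form a body from $\nu$ independent copies of it. The controller reads all sensors and may coordinate the limbs in any way.

We encode the sensor state, the action, and the world state of a limb each as one symbol of a large enough set $\Qcal$. Unused action symbols repeat an existing action. The body is then factored and $1$-local, with $N=3q\nu$.

\begin{corollary}\label{cor:limbs}
Suppose that the limb has more than one behavior, and let $C_1$ be its sensorimotor capacity. For fixed $0<\eps\le1/32$ and $\nu\to\infty$, both $\log m_\eps$ and $\log B_\eps$ equal
\[
\nu C_1+O(\sqrt\nu\log\nu),
\]
with constants that depend on the limb and on $\eps$.
\end{corollary}

\begin{proof}
The capacity of parallel channels is additive, so $\Ecal(w)=\sum_i\Ecal(w_i)$. Also $I(W;S)\le\sum_iI(W_i;S_i)$, with equality for independent $W_i$. Hence $C=\nu C_1$, and Theorems~\ref{thm:bits} and~\ref{thm:upper} give the upper bounds.

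The limb has a state $w_\ast$ in which two actions have different outcome distributions. Choose $\nu_0$ such that the $\nu_0$-fold products of these distributions have distance at least $1/2$. Restrict $\Wcal$ to the states whose first $\nu_0$ limbs are in $w_\ast$. The restricted body is $\frac12$-responsive and has capacity between $(\nu-\nu_0)C_1$ and $\nu C_1$. An $\eps$-universal model remains $\eps$-universal under this restriction, so Theorems~\ref{thm:bits} and~\ref{thm:lower} give the lower bounds.
\end{proof}

\begin{example}
Let the limb be a binary joint. Its sensor reports the wrong position with probability $p$, and it moves to the commanded position except with probability $p'$, where $p,p'<1/2$. Both channels are invertible matrices, so $\psi$ is injective and $d=2^\nu(2^\nu-1)$. The dimension bound gives $4^\nu-1$ hidden units at every noise level. Corollary~\ref{cor:limbs} gives
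\[
m_\eps=2^{(2-h_2(p)-h_2(p')+o(1))\,\nu},
\]
where $h_2$ is the binary entropy in bits. For $p=p'=0.11$ the rate is approximately $1$. The minimal controller then has roughly the square root of the size given by the dimension bound.
\end{example}

\section{Conclusions}\label{sec:conclusions}

For factored, responsive bodies with local actuation, we determined the size of an approximately universal controller to leading order in the exponent, provided that the capacity is large compared with $\Lambda_\eps$. The exponent is the sensor information plus the empowerment, maximized over a common distribution of world states. This gives empowerment an operational meaning as a cost: one more bit of it in every state doubles $e^C$. It also quantifies cheap design. The exponent for non-embodied universal approximation is $\log(|\Sscr||\Ascr|)$, and the body lowers it to $C$.

The result is about exponents. Its remainder terms are too large to improve numerical estimates for small systems, such as the single hexapod gait studied by \citet{MGA14}. It concerns representation by reactive controllers and says nothing about training or sampling time. We do not know whether the idle outputs can always be removed. Finally, our error is a maximum over the relevant world states. If it is instead averaged over the states that a behavior visits, the exponent may be smaller, and we leave its determination open.

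\appendix
\section*{Appendix}
\section{Technical Proofs}

We use the inequalities of Hoeffding and Bernstein in the forms given by \citet[Chapter~2]{BLM13}. In the proofs of Lemmas~\ref{lem:stability} and~\ref{lem:cover}, $H$ denotes entropy.

\begin{proof}[Proof of Proposition~\ref{prop:dimension}]
We use a barycentric spanner \citep{AK08}. Consider any finite channel $P$ with bonus $\omega$. Among the vectors $e^{\omega(x)}P_x$, choose a basis of their span with maximal volume, indexed by $x_1,\dots,x_R$. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis. Hence
\[
e^{\omega(x)}P_x\le\sum_ie^{\omega(x_i)}P_{x_i}=Z\mu,\qquad Z=\sum_ie^{\omega(x_i)},
\]
where $\mu$ is a probability distribution. Since $I(X;S)\le\E\KL(P_X\|\mu)$, the capacity is at most $\log Z$.

Let $r(w)$ be the rank of the matrix $\alpha(w,\cdot\,;\cdot)$. For the motor channels we obtain $e^{\Ecal(w)}\le r(w)$. For the sensor channel we then obtain $e^C\le\sum_{i\le R}r(w_i)$, where $R=\rank(\beta)$ and the rows $\beta(w_i;\cdot)$ are linearly independent. By this independence, the action distributions $\sum_s\beta(w_i;s)\pi(s;\cdot)$ can be varied independently of one another near the uniform policy. Thus $d\ge\sum_i(r(w_i)-1)$, which proves the inequality.

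In the noiseless, fully observed case we have $\Ecal(w)=\log r(w)$ and $d=\sum_{w\in\Wcal}(r(w)-1)$, and $|\Scal|=|\Wcal|$. The choice $p(w)\propto r(w)$ gives $e^C\ge\sum_wr(w)=|\Scal|+d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
We penalize the change of measure by its divergence, as in \citet{TW20}. We then vary the penalty, as in Herbst's argument \citep[Chapter~6]{BLM13}. Put $L'=L+1$ and
\[
\phi(\lambda)=\max_Q\{\Rcal(Q)-\Dcal(Q)/\lambda\}.
\]
The functions $\Rcal$ and $\Dcal$ are continuous on a compact set. Hence $\phi(\lambda)\ge C_0$, and $\phi(\lambda)\to C_0$ as $\lambda\to0$.

\emph{Step 1: the maximizer.} Fix $0<\lambda\le1/(12L')$. Let $Q(x,s)=p_xV_x(s)$ be a maximizer, discard the inputs with $p_x=0$, and put $\mu=\sum_xp_xV_x$. The objective equals
\[
H(S)+(\lambda^{-1}-1)H(S|X)+\lambda^{-1}\E\log P_X(S)+\E\,\omega(X).
\]
Both entropies have positive coefficients, and entropy has infinite inward slope at the boundary of a simplex. So every $V_x$ is strictly positive. Stationarity in $V_x$ gives
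\begin{equation}\label{eq:stationary}
P_x\propto V_x^{1-\lambda}\mu^\lambda.
\end{equation}
Solving for $V_x$ and averaging over $x$ shows that $\mu^{1/(1-\lambda)}$ is a positive combination of the functions $P_x^{1/(1-\lambda)}$. A change of one coordinate of $s$ changes each $P_x(s)$ by a factor of at most $e^L$. The same is therefore true of $\mu(s)$. Writing $s_{-i}$ for the coordinates other than $s_i$, we obtain $\mu(s_i|s_{-i})\ge e^{-L}/q\ge e^{-2L}$.

\emph{Step 2: one coordinate.} Fix $x$, $i$, and $s_{-i}$. Let $v$ and $\bar v$ be the conditional distributions of $s_i$ under $V_x$ and $\mu$, and put $f=\log(v/\bar v)\le2L$. By~\eqref{eq:stationary}, $P_{x,i}\propto ve^{-\lambda f}$.

Let $g(t)=e^{-t}-1+t$. Then $g(\lambda t)\le\lambda^2L'g(t)$ for all $t\le2L$. For $t\le0$ this follows from the power series. For $0\le t\le2L$ it follows from $t^2/(2+t)\le g(t)\le t^2/2$. Consequently,
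\begin{equation}\label{eq:local}
\KL(v\|P_{x,i})=\lambda\E_vf+\log\E_ve^{-\lambda f}\le\E_vg(\lambda f)\le\lambda^2L'\,\E_vg(f)=\lambda^2L'\KL(v\|\bar v).
\end{equation}

\emph{Step 3: all coordinates.} Average~\eqref{eq:local} under $Q$ and sum over $i$. The left side becomes
\[
A=-\E\log P_X(S)-\sum_iH(S_i|S_{-i},X).
\]
The chain rule gives $\sum_iH(S_i|S_{-i},X)\le H(S|X)$, so $\Dcal(Q)\le A$. It also gives $\sum_iH(S_i|S_{-i})\le H(S)$. Hence the divergences on the right side sum to
\[
\sum_i\big(H(S_i|S_{-i})-H(S_i|S_{-i},X)\big)\le H(S)+A+\E\log P_X(S)=I_Q(X;S)+A-\Dcal(Q).
\]
It follows that $A\le\lambda^2L'(\Rcal(Q)+A)$, and thus $\Dcal(Q)\le A\le2\lambda^2L'\Rcal(Q)$.

\emph{Step 4: iteration.} We have $\Rcal(Q)=\phi(\lambda)+\Dcal(Q)/\lambda\le\phi(\lambda)+\Rcal(Q)/6$. Therefore $\Dcal(Q)/\lambda\le3\lambda L'\phi(\lambda)$. Using the same $Q$ as a candidate for $\lambda/2$ gives
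\[
\phi(\lambda/2)\ge\phi(\lambda)-\Dcal(Q)/\lambda\ge(1-3\lambda L')\,\phi(\lambda).
\]
Repeated halving yields $C_0\ge(1-6\lambda L')\phi(\lambda)$, and so $\phi(\lambda)\le(1+12\lambda L')C_0$.

Now let $Q$ be arbitrary, and put $\kappa=12L'\Dcal(Q)$. We have shown that $\Rcal(Q)\le(1+t)C_0+\kappa/t$ for all $0<t\le1$. Take $t=\sqrt{\kappa/C_0}$ if $0<\kappa\le C_0$, take $t=1$ if $\kappa>C_0$, and let $t\to0$ if $\kappa=0$. In each case $\Rcal(Q)\le(\sqrt{C_0}+\sqrt\kappa)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
The channel $\tilde P$ arises from $P$ by adding noise to the output, so its capacity is at most $C_0$. Its factors have entries at least $1/(2N)$. Moreover, $\tilde P_x\ge P_x/2$ and $\tilde P_x\ge e^{-N^2/2}$.

Start with $F_0=0$. Suppose that for some input $x_t$ the set
\[
U_t=\{s:e^{\omega(x_t)}\tilde P_{x_t}(s)>F_{t-1}(s)\}
\]
satisfies $\tilde P_{x_t}(U_t)>\eta/2$. Then put $F_t=F_{t-1}+e^{\omega(x_t)}\tilde P_{x_t}$ and continue. No input is chosen twice, so the process stops after $T\ge1$ steps. Put $F=2F_T\ge2e^{-N^2/2}$. Wherever $e^{\omega(x)}P_x>F$, we also have $e^{\omega(x)}\tilde P_x>F_T$. The latter event has probability at most $\eta/2$ under $\tilde P_x$, and hence at most $\eta$ under $P_x$.

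It remains to bound $Z'=\sum_te^{\omega(x_t)}=\frac12\sum_sF(s)$. If $s\in U_t$, then $F_t(s)>2F_{t-1}(s)$ and $e^{-N^2/2}\le F_t(s)\le2e^N$, because $\omega\le C_0\le N$. Hence each $s$ lies in at most $2N^2$ of the sets $U_t$.

Let $Q$ choose $x_t$ with probability $e^{\omega(x_t)}/Z'$ and then draw $S$ from $\tilde P_{x_t}$ conditioned on $U_t$. Relative to $\tilde P$ we have $\Dcal(Q)\le\log(2/\eta)$. Also
\[
\Rcal(Q)=H(X)+\E\,\omega(X)-H(X|S)\ge\log Z'-\log(2N^2).
\]
Lemma~\ref{lem:stability} with $L=\log(2N)$ now gives $\log Z'\le C_0+O(\Gamma_\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Let $p$ attain $C_0$, and put $\mu=\sum_xp_xP_x$. Take $F$ from Lemma~\ref{lem:cover} with error $N^{-2}$, and let $Z$ be its total mass. For $(X,S)$ with distribution $p_xP_x(s)$, consider
\[
\xi=\log\frac{e^{\omega(X)}P_X(S)}{\mu(S)}-C_0
=\log\frac{e^{\omega(X)}P_X(S)}{F(S)}+\log\frac{F(S)}{Z\mu(S)}+(\log Z-C_0).
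\]
The first summand is at most $N^2$, and it is positive with probability at most $N^{-2}$. The positive part of the second is at most $F(S)/(Z\mu(S))$, which has mean at most one. The third is at most $O(\Gamma_1)$. So the positive part of $\xi$ has mean $O(\Gamma_1)$. Since $\E\xi=0$, so does the negative part. By Markov's inequality, $\Pr(\xi<-\kappa)\le\eta/2$ for some $\kappa=O(\Gamma_1/\eta)$.

We finish with the maximal code argument of \citet{F54}. The sets
\[
A_x=\{s:e^{\omega(x)}P_x(s)\ge e^{C_0-\kappa}\mu(s)\}
\]
satisfy $\mu(A_x)\le e^{\omega(x)-C_0+\kappa}$ and $\sum_xp_xP_x(A_x)\ge1-\eta/2$. Let $U$ be the union of the sets chosen so far. As long as some $x$ has $P_x(A_x\setminus U)\ge1-\eta$, choose $x_t=x$ and $U_t=A_x\setminus U$. When this stops, every $x$ satisfies $P_x(U)\ge P_x(A_x)-(1-\eta)$. Averaging over $p$ gives
\[
\eta/2\le\mu(U)\le e^{-C_0+\kappa}\sum_te^{\omega(x_t)}.\qedhere
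\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
We first approximate the probability of an event by motor templates, using a sampling argument in the spirit of \citet{HV93}. We then apply multiplicative updates, as in boosting and its use for simulating distributions \citep{FS97,TTV09}.

\emph{Step 1: one event.} Fix $w\in\Wcal$ and $U\subseteq\Yscr$. By Lemma~\ref{lem:cover} and the rounding bound, for every $a$ the number
\[
\sum_{y\in U}G_w(y)\chi_{w,y}(a)=\sum_{y\in U}\min\{G_w(y),\hat\alpha(w,a;y)\}
\]
lies between $\alpha(w,a;U)-2\eta$ and $\alpha(w,a;U)$. Draw $y^1,\dots,y^{L_w}$ independently from $G_w/Z_w$, and put
\[
g(a)=\frac{Z_w}{L_w}\sum_{j:\,y^j\in U}\chi_{w,y^j}(a).
\]
This is an average of independent variables in $[0,Z_w]$. Their mean is the number above, and their variance is at most $Z_w$. By Bernstein's inequality, $g(a)$ deviates from its mean by more than $\eta$ with probability at most $2\exp(-L_w\eta^2/(3Z_w))\le2e^{-N}$. Since $2q^ne^{-N}<1$, some sample satisfies
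\begin{equation}\label{eq:motor}
|g(a)-\alpha(w,a;U)|\le3\eta\qquad\text{for all }a\in\Ascr.
\end{equation}
In particular, $0\le g\le2$.

\emph{Step 2: the update.} Let $\pi_0$ be the uniform policy. If $\rho(\pi,\pi_t)>10\eta=\eps/2$, there are $w=w_t\in\Wcal$ and $U\subseteq\Yscr$ with
\[
\sum_s\beta(w;s)f(s)>10\eta,\qquad f(s)=\sum_a\big(\pi(s;a)-\pi_t(s;a)\big)\alpha(w,a;U)\in[-1,1].
\]
Take $g$ as in~\eqref{eq:motor}, and put
\[
\pi_{t+1}(s;a)\propto\pi_t(s;a)\exp\big(\eta\,\varphi_w(s)\,g(a)\big).
\]
This adds at most $L_w$ terms of the kind that appear in~\eqref{eq:policy}.

\emph{Step 3: the potential.} Let
\[
\Phi_t=\sum_s\bar F(s)\KL\big(\pi(s;\cdot)\,\|\,\pi_t(s;\cdot)\big).
\]
Then $\Phi_t\ge0$ and $\Phi_0\le8ZN$. By Hoeffding's lemma and~\eqref{eq:motor}, the update lowers the divergence at $s$ by
\begin{align*}
\eta\varphi_w(s)\,\E_{\pi}g-\log\E_{\pi_t}e^{\eta\varphi_w(s)g}
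&\ge\eta\varphi_w(s)\,(\E_\pi g-\E_{\pi_t}g)-\tfrac12\eta^2\varphi_w(s)^2\\
&\ge\eta\varphi_w(s)\,(f(s)-7\eta),
\end{align*}
where the expectations are over $a$ given $s$. Multiply by $\bar F(s)$, sum over $s$, and use~\eqref{eq:sensor}:
\[
\Phi_t-\Phi_{t+1}\ge\eta e^{\Ecal(w)}\sum_s\beta^\circ_w(s)(f(s)-7\eta)\ge\eta e^{\Ecal(w)}(10\eta-2\eta-7\eta)=\eta^2e^{\Ecal(w)}.
\]
So the process stops, and $\sum_te^{\Ecal(w_t)}\le8ZN/\eta^2$. Since $L_w\le e^{\Ecal(w)+O(\Gamma_\eps)}$ and $Z\le e^{C+O(\Gamma_\eps)}$, the total number of terms is at most $\sum_tL_{w_t}\le e^{C+O(\Gamma_\eps)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bm}]
We bound the sum of maximal likelihoods introduced by \citet{S87}. Fix inputs $s_1,\dots,s_L$. The likelihood $\prod_jp_\theta(a_j,h_j|s_j)$ depends on the sequence $(a_j,h_j)_j$ only through $\sum_j\tau(s_j,a_j,h_j)\in\{0,\dots,L\}^D$. For every $\theta$, the sequences with a given value of this statistic are equally likely. So each has probability at most the reciprocal of their number, and the suprema over $\theta$ sum to at most $(L+1)^D$. A supremum of a sum is at most the sum of the suprema, and therefore
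\begin{equation}\label{eq:shtarkov}
\sum_{a_1,\dots,a_L}\sup_\theta\prod_j\pi_\theta(s_j;a_j)\le(L+1)^D.
\end{equation}
By continuity, the suprema may be taken over the closure of the model.

Let the list contain each sensor state $L_0=\lceil4|\Sscr|^2|\Ascr|/\kappa^2\rceil$ times. Under any policy, the empirical action distribution at $s$ has expected distance at most $\frac12\sqrt{|\Ascr|/L_0}\le\kappa/(4|\Sscr|)$ from the true one. With probability at least $1/2$, all these distances are below $\kappa/2$. For the $K$ given policies these events are disjoint, so~\eqref{eq:shtarkov} gives $K/2\le(L+1)^D$. Finally, $D\ge1$ and $\log(L+1)=O(N+\log(1/\kappa))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simple}]
The construction is related to those of \citet{MCPZ13} for symmetric functions and of \citet{Y96} for single interactions. Solving a triangular system, we can write any $f$ on $\{0,\dots,R\}$ as
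\[
f(l)=f(0)+\sum_{t=0}^{R-1}c_t\,[\,l-t-\tfrac12\,]_+.
\]
On the same set, $\sum_{t=0}^{R-1}[\,l-t-\frac12\,]_+=l^2/2$. Since $|l-t-\frac12|\ge\frac12$, it follows that
\[
f(l)=f(0)+\sum_{t=0}^{R-1}\zeta\big((c_t+\lambda)(l-t-\tfrac12)\big)-\frac{\lambda l^2}{2}+o(1)\qquad(\lambda\to\infty).
\]
This uses $R$ hidden units for each of the $J$ functions.

The terms $-\lambda l(x)^2/2$ add up to a single quadratic polynomial in $x$. For $i\ne j$, the mixed differences of $\zeta(t(x_i+x_j-1))$ and $\zeta(t(x_i-x_j))$ on $\{0,1\}^2$ are $\pm(\zeta(t)+\zeta(-t)-2\log2)$. These cover all real numbers as $t$ varies. So one hidden unit represents any multiple of $x_ix_j$ exactly, up to an affine function. The polynomial therefore needs at most $v^2$ further units.
\end{proof}

\end{document}
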